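\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Sp}{\mathscr{S}}
\newcommand{\Hk}{\mathscr{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Db}{\bar D}
\newcommand{\Sig}{\Sigma_{Y\ddot X|Z}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{On Estimable Measures of Conditional Independence:\\ A Kernel Characterization on Compact Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

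\begin{abstract}
Distance and kernel measures of conditional independence are usually compared one formula at a time. We ask instead which measures can be estimated, and find that the answer singles out the kernel ones. We work on compact metric spaces, with no isolated points in the space of $Z$, and with functionals that are uniformly continuous in the law of $(Z,P_{XY|Z})$. Call such a functional \emph{doubly estimable} if it can be estimated at some rate, however slow, when the law of $(X,Z)$ is known, and also when the law of $(Y,Z)$ is known. We prove that this holds if and only if it is a continuous function of the kernel mean embedding and the conditional cross-covariance operator. We then consider dependence measures that are expectations of continuous functions of four observations, the fewest that can characterize conditional independence. Not all of these are kernel measures. However, each one that is estimable with both marginal laws known is a squared distance in a reproducing kernel Hilbert space. The doubly estimable ones are exactly the squared maximum mean discrepancies between a law and its conditionally independent version. Among these, for compactly supported Euclidean $X$ and $Y$, invariance under rigid motions together with linear scaling forces the kernels of distance covariance.
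\end{abstract}
{\small\textbf{\textit{Keywords---}} conditional distance covariance, conditional cross-covariance operator, maximum mean discrepancy, double robustness, slow rates of convergence}

\section{Introduction}
Causal discovery and variable selection call for a number that says how far $X$ and $Y$ are from being independent given $Z$. There are many nonnegative functionals that vanish exactly when $X\indep Y|Z$, but such a functional is useful only if it can be learned from a sample. Some side information is unavoidable \citep{shah2020}. It usually concerns one of the conditional marginals $P_{X|Z}$ and $P_{Y|Z}$, which is taken to be known \citep{candes2018} or smooth. A method that works with information on either one is called \emph{doubly robust}.

Two constructions are prominent. The conditional distance covariance of \citet{wang2015} applies distance covariance \citep{szekely2007} to each conditional law. The kernel measure of \citet{fukumizu2004} and \citet{zhang2011} is the squared Hilbert--Schmidt norm of the conditional cross-covariance operator $\Sig$, where $\ddot X=(X,Z)$. Without conditioning, the distance and kernel constructions coincide \citep{sejdinovic2013}. \citet{sheng2019} showed that with conditioning they agree only in certain limits. They also noted that the usual estimator of the kernel measure, which they call HS\"{C}IC, needs no conditional density estimate. Later work showed that HS\"{C}IC can be estimated in a doubly robust way \citep{zhang2024,bergen2026}, and traced the practical failures of the associated test to errors in the two marginal regressions \citep{he2025}.

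All of these results begin with a given formula. They leave open whether the kernel measure is one convenient choice among many, or whether its statistical advantage determines it. The purpose of this paper is to prove the latter. Our standing assumptions are that the sample spaces are compact, that the space of $Z$ has no isolated points, and that the functional is \emph{regular}, meaning uniformly continuous in the law of $(Z,P_{XY|Z})$.

We make three contributions. First, Theorem~\ref{thm:main} (Section~\ref{sec:double}) determines all regular functionals that can be estimated at some rate when either marginal is known. They are the continuous functions of $\Sig$ and the mean embedding of $(X,Y,Z)$. The estimators are arbitrary, the rate need only hold pointwise, and the functional need not be linear or differentiable. It follows that every such dependence measure is controlled by HS\"{C}IC.

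Second, Theorem~\ref{thm:four} (Section~\ref{sec:four}) treats dependence measures built from continuous functions of four observations. This class contains both constructions above, as well as measures with no kernel representation. We show that every member that is estimable with both marginals known is a squared kernel distance, and is then estimable at rate $n^{-1/2}$. The members that are estimable with either marginal known are exactly the squared maximum mean discrepancies between $P_{XYZ}$ and $P_{X|Z}P_{Y|Z}P_Z$. Positive definiteness is a conclusion here, not an assumption.

Third, Corollary~\ref{cor:euclid} (Section~\ref{sec:dist}) shows that within this last class the Euclidean invariances of distance covariance leave only the kernel on $Z$ to be chosen. What remains is the formula in Theorem~2 of \citet{sheng2019}.

The closest converse results that we know of start from more structure. \citet{szekely2012} proved that distance covariance is unique among weighted $L^2$ distances of characteristic functions. The existence of doubly robust estimators was discussed by \citet{robins2001}. \citet{chernozhukov2022} showed that an orthogonal moment function is doubly robust when, and only when, its mean is affine in each nuisance function, and \citet{rotnitzky2021} characterized the parameters whose influence function estimator has a bias of product form. Affine structure appears in our proof as well, but no estimating equation or influence function is assumed.

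Section~\ref{sec:not} fixes notation and Section~\ref{sec:est} derives the basic obstruction to estimation. The main results follow in Sections~\ref{sec:double}--\ref{sec:dist}.

\section{Definitions and Notation}\label{sec:not}
Let $\X$ and $\Y$ be compact metric spaces with at least two points each, and put $\W=\X\times\Y$. Let $\Z$ be a compact metric space without isolated points. We fix an atomless probability measure $\lambda$ with full support on $\Z$, for example Lebesgue measure on a cube. The Borel probability measures on a space $T$, with the weak topology, are denoted by $\PP(T)$, and $\PP=\PP(\W\times\Z)$. For $p\in\PP(\W)$ with marginals $p_X$ and $p_Y$, write $p^\times=p_X\otimes p_Y$. For $P\in\PP$, write $p_z=P_{XY|Z=z}$ and
\[
v_P=\int (p_z-p_z^\times)\otimes\delta_z\,dP_Z(z)=P-P_{X|Z}P_{Y|Z}P_Z .
\]
Then $X\indep Y|Z$ if and only if $v_P=0$. We often use the identity
\begin{equation}\label{eq:two}
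p-p^\times=\tfrac14(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})\qquad\text{for } p=\tfrac12(\delta_{(x,y)}+\delta_{(x',y')}).
\end{equation}

For a continuous positive definite (pd) kernel $k$ and a finite signed measure $m$, let $\mu_k(m)=\int k(\cdot,u)\,dm(u)$ be the embedding of $m$ in the reproducing kernel Hilbert space (RKHS) of $k$. The kernel is \emph{universal} if $\mu_k$ is injective on signed measures. Except in Section~\ref{sec:dist}, $k_\X,k_\Y,k_\Z$ are fixed universal kernels. Their product is universal, and we denote its RKHS by $\Hk$ and its embedding by $\mu$. Up to the order of the tensor factors, $\Sig=\mu(v_P)$. The two measures compared by \citet{sheng2019} are
\begin{equation}\label{eq:twomeasures}
\|\mu(v_P)\|^2\qquad\text{and}\qquad \int\|\mu_{k_\X k_\Y}(p_z-p_z^\times)\|^2\,dP_Z(z).
\end{equation}
The first is HS\"{C}IC. With distance-induced kernels, the second is the averaged conditional distance covariance.

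Let $\Sp=\Z\times\PP(\W)$ and $\LL=\PP(\Sp)$. Both are compact and metrizable. The \emph{lift} $\Lambda_P\in\LL$ of $P$ is the law of $(Z,p_Z)$. For a finite signed measure $\Lambda$ on $\Sp$, put
\[
M_r(\Lambda)=\int p^{\otimes r}\otimes\delta_z\,d\Lambda(z,p),\qquad v(\Lambda)=\int(p-p^\times)\otimes\delta_z\,d\Lambda(z,p).
\]
These maps are linear, and continuous on $\LL$. They satisfy $M_1(\Lambda_P)=P$ and $v(\Lambda_P)=v_P$.

Lifts are dense in $\LL$. Indeed, finitely supported measures are dense, and such a measure becomes a lift once the $z$-coordinates of its atoms are moved slightly so as to be distinct. A functional $D:\PP\to\R$ is \emph{regular} if $D(P)=\Db(\Lambda_P)$ for a continuous, and then unique, function $\Db$ on $\LL$. This is the uniform version of continuity in the adapted weak topology \citep{backhoff2020}.

An \emph{$m$-point functional} is a finite sum of terms
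\begin{equation}\label{eq:mpoint}
\int h\,d\big[M_{r_1}(\Lambda_P)\otimes\cdots\otimes M_{r_l}(\Lambda_P)\big],\qquad r_j\ge1,\quad r_1+\dots+r_l\le m,
\end{equation}
with $h$ continuous. Such a term is an expectation over $l$ independent values of $Z$, with $r_j$ conditionally independent copies of $(X,Y)$ at the $j$th value. We call $(r_1,\dots,r_l)$ its \emph{type}. The measures in \eqref{eq:twomeasures} have types $(2,2)$ and $(4)$. By the Stone--Weierstrass theorem, the regular functionals are the uniform limits of $m$-point functionals, with $m$ allowed to grow. They include conditional mutual information when $\X$ and $\Y$ are finite.

A \emph{dependence measure} is a nonnegative regular functional that vanishes whenever $X\indep Y|Z$. It \emph{characterizes} conditional independence if it vanishes only then. By the density argument above, a dependence measure satisfies
\begin{equation}\label{eq:null}
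\Db\ge0\ \text{ on }\LL,\qquad \Db(\Lambda)=0\ \text{ if } p=p^\times\ \ \Lambda\text{-almost surely}.
\end{equation}
For $R\in\PP$, let $\Lambda^\circ_R$ be the law of $(Z,\delta_{(X,Y)})$ when $(X,Y,Z)\sim R$. Then $M_1(\Lambda_R^\circ)=R$ and $v(\Lambda^\circ_R)=0$. Point masses are product laws, so $\Db(\Lambda_R^\circ)=0$ for every dependence measure.

\section{Estimation with Known Marginals}\label{sec:est}
We say that $D$ is \emph{estimable} on a model $\mathcal M\subset\PP$ if there are estimators $\hat D_n$, based on $n$ i.i.d.\ observations, and positive numbers $r_n\to0$ such that
\[
\hat D_n-D(P)=O_P(r_n)\qquad\text{for each }P\in\mathcal M .
\]
The constant may depend on $P$. Uniform consistency implies estimability, and so does pointwise root-$n$ consistency. Some requirement of a rate is needed, because on Euclidean cubes every regular functional has a pointwise consistent estimator \citep{backhoff2022}.

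Let $\tau$ be one of the maps $p\mapsto p_X$, $p\mapsto p_Y$ and $p\mapsto(p_X,p_Y)$, which we label $X$, $Y$ and $XY$. A \emph{$\tau$-model} consists of all $P$ with a given $P_Z$ and a given function $z\mapsto\tau(p_z)$. Thus an $X$-model fixes the law of $(X,Z)$. A $\tau$-model is \emph{simple} if $P_Z$ is a mixture of the laws $\lambda(\cdot|B_j)$ for finitely many disjoint closed balls $B_j$, and $\tau(p_z)$ is constant on each ball. We call $D$ \emph{$\tau$-estimable} if it is estimable on every $\tau$-model, and \emph{doubly estimable} if it is both $X$-estimable and $Y$-estimable. The estimators and the rate may depend on the model.

A \emph{$\tau$-move} is a finitely supported signed measure $\xi$ on $\Sp$ such that
\begin{equation}\label{eq:move}
\sum_{p:\ \tau(p)=a}\xi\{(z,p)\}\,p=0\qquad\text{for all }z\text{ and }a.
\end{equation}
The $\tau$-moves form a vector space, and each has total mass zero. The next lemma says that an estimable functional is unchanged by them. Its proof hides a move in many small random cells, as in \citet{robins1997}, and repeats this at finer and finer scales, as in the slow rate theorems of \citet{ritov1990} and \citet{antos1999}.

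\begin{lemma}\label{lem:move}
Let $D$ be regular and estimable on every simple $\tau$-model. If $\Lambda^{(0)},\Lambda^{(1)}\in\LL$ are finitely supported and differ by a $\tau$-move, then $\Db(\Lambda^{(0)})=\Db(\Lambda^{(1)})$.
\end{lemma}
\begin{proof}
Suppose the two values differ. By \eqref{eq:move}, $(z,\tau(p))$ has the same law under both measures, say with masses $c_j>0$ at $(z_j,a_j)$. Let $\pi_{j,i}$ be the conditional law of $p$ given $(z_j,a_j)$ under $\Lambda^{(i)}$, and put $\pi_{j,t}=(1-t)\pi_{j,0}+t\pi_{j,1}$ for $t\in[0,1]$. Again by \eqref{eq:move}, the mean $\bar p_j$ of $\pi_{j,t}$ does not depend on $t$. Choose small disjoint closed balls $B_j$ close to $z_j$. Let $\mathcal M$ be the simple model with $P_Z=\sum_jc_j\lambda(\cdot|B_j)$ and $\tau(p_z)=a_j$ on $B_j$, and let $\hat D_n$ and $r_n$ be estimators and a rate for $\mathcal M$.

A \emph{partial law} consists of a Borel set $A\subset\bigcup_jB_j$, called undecided, and a measurable choice of $p_z$ with $\tau(p_z)=a_j$ for $z\in B_j\setminus A$. A \emph{completion} is any $P\in\mathcal M$ with these conditional laws outside $A$. To a partial law we attach
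\[
\Theta_t=\int_{A^c}\delta_{(z,p_z)}\,dP_Z(z)+\sum_j\int_{A\cap B_j}\delta_z\otimes\pi_{j,t}\,dP_Z(z),\qquad\psi(t)=\Db(\Theta_t).
\]
The partial law is \emph{live} if the continuous function $\psi$ is not constant. If the balls are small and close enough to the $z_j$, then the partial law with $A=\bigcup_jB_j$ is live.

We claim that for every live partial law and every integer $K\ge1$, there are $n\ge K$ and a live extension, with undecided mass at most $1/K$, all of whose completions satisfy
\begin{equation}\label{eq:slow}
P^{\otimes n}\big(|\hat D_n-D(P)|>Kr_n\big)\ge1/4 .
\end{equation}
Applying the claim for $K=1,2,\dots$ in turn defines $p_z$ almost everywhere. The resulting $P\in\mathcal M$ completes every stage, so $\hat D_n-D(P)$ is not $O_P(r_n)$, a contradiction.

To prove the claim, note that $\psi$ takes only countably many values at points near which it is constant, while its range is a nondegenerate interval. Hence there are $t_0,t_1\in[0,1]$ such that $g=|\psi(t_0)-\psi(t_1)|>0$ and $\psi$ is not constant on any neighbourhood of either point. Choose $n\ge K$ with $Kr_n<g/4$. Let $\bar P$ be the completion with $p_z=\bar p_j$ on $A\cap B_j$. The events $E_i=\{|\hat D_n-\psi(t_i)|\ge g/2\}$, $i=0,1$, cover the sample space, so we can fix $i$ with $\bar P^{\otimes n}(E_i)\ge1/2$. Choose $\eta>0$ so small that $2\eta\le1/K$, that $2n\eta\le1/12$, and that $\Db$ changes by at most $g/8$ when mass at most $2\eta$ is moved. The last requirement can be met because $\Db$ is uniformly continuous.

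Split each $A\cap B_j$ into finitely many cells of $P_Z$-mass at most $1/N$. Independently for each cell, draw a conditional law from $\pi_{j,t_i}$ and use it on the whole cell. This gives a random completion $\tilde P$. Now declare each cell undecided again, independently with probability $\eta$. This gives a random extension, with attached measures $\Theta_t'$.

The means of $\Lambda_{\tilde P}$ and $\Theta'_t$ are $\Theta_{t_i}$ and $\Theta_{(1-\eta)t_i+\eta t}$. The integral of a continuous function $f$ against either random measure has variance at most $\|f\|_\infty^2/N$. So both converge in probability to their means as $N\to\infty$. The points $(1-\eta)t_i+\eta t$, $t\in[0,1]$, fill a neighbourhood of $t_i$ in $[0,1]$, on which $\psi$ is not constant. Therefore, with probability tending to one, the extension is live, its undecided mass is at most $2\eta$, and $|D(\tilde P)-\psi(t_i)|\le g/8$.

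Two of $n$ observations fall in the same cell with probability at most $n^2/N$. Off this event, the measures $\E[\tilde P^{\otimes n}]$ and $\bar P^{\otimes n}$ agree. Thus $\E[\tilde P^{\otimes n}(E_i)]\ge1/2-n^2/N$, and for large $N$ we have $\tilde P^{\otimes n}(E_i)\ge1/3$ with probability at least $1/5$. Fix a realization with all four properties. Any completion $P$ of its extension agrees with $\tilde P$ outside a set of values of $Z$ of mass at most $2\eta$. Hence $P^{\otimes n}(E_i)\ge1/3-2n\eta\ge1/4$ and $|D(P)-\psi(t_i)|\le g/4$. On $E_i$ we then have $|\hat D_n-D(P)|\ge g/4>Kr_n$, which is \eqref{eq:slow}.
\end{proof}

The lemma already rules out every measure that, like the averaged conditional distance covariance, ignores the labels of $Z$. A related phenomenon for confidence bounds on a variable importance measure was found by \citet{zhangjanson2020}.

\begin{corollary}\label{cor:label}
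Let $D$ be a dependence measure that characterizes conditional independence. If $\Db(\Lambda)$ depends only on the marginal law of $p$ under $\Lambda$, then $D$ is not $XY$-estimable.
\end{corollary}
\begin{proof}
Take $x\ne x'$ and $y\ne y'$. Let $p^+=\frac12(\delta_{(x,y)}+\delta_{(x',y')})$ and $p^-=\frac12(\delta_{(x,y')}+\delta_{(x',y)})$. Their average $q$ is a product law with the same marginals. The measures $\delta_{(z,q)}$ and $\frac12\delta_{(z,p^+)}+\frac12\delta_{(z,p^-)}$ differ by an $XY$-move. The function $\Db$ is zero at the first. It is positive at the second, because separating the two values of $z$ gives the lift of a conditionally dependent law. Now apply Lemma~\ref{lem:move}.
\end{proof}

\section{Doubly Estimable Functionals}\label{sec:double}
A known marginal can be fed through any nonlinear transformation, so many functionals are $X$-estimable. The following theorem shows how few remain when the same is required for $Y$.

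\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:not}, the following are equivalent for a regular functional $D$.
\begin{itemize}
\item[(i)] $D$ is doubly estimable.
\item[(ii)] $D$ is estimable on the set of laws for which at least one of the maps $z\mapsto\mu_{k_\X}(P_{X|Z=z})$ and $z\mapsto\mu_{k_\Y}(P_{Y|Z=z})$ is Lipschitz on a set of full $P_Z$-measure.
\item[(iii)] There is a continuous $\Psi:\Hk\times\Hk\to\R$ such that $D(P)=\Psi(\mu(P),\Sig)$ for all $P\in\PP$.
\end{itemize}
If they hold, there is a concave modulus of continuity $\omega$ with the following property. For any Markov kernels $a$ from $\Z$ to $\X$ and $b$ from $\Z$ to $\Y$, there is an estimator such that, for all $P\in\PP$,
\begin{equation}\label{eq:dr}
\E|\hat D_n-D(P)|\le\omega\Big(n^{-1/2}+\int\|\mu_{k_\X}(a_z-P_{X|Z=z})\|\,\|\mu_{k_\Y}(b_z-P_{Y|Z=z})\|\,dP_Z(z)\Big).
\end{equation}
\end{theorem}

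The proof connects two elements of $\LL$ by a chain of alternating $X$-moves and $Y$-moves. The next lemma identifies what such chains conserve.

\begin{lemma}\label{lem:alg}
Suppose $\X$ and $\Y$ are finite.
\begin{itemize}
\item[(a)] Let $F:\PP(\W)\to\R$ be any function that is affine on every set $\{p:p_X=a\}$ and on every set $\{p:p_Y=b\}$. Then $F(p)=\int A\,dp+\int B\,dp^\times$ for some functions $A$ and $B$ on $\W$.
\item[(b)] Every finitely supported signed measure $\xi$ on $\Sp$ with $M_1(\xi)=0$ and $v(\xi)=0$ is the sum of an $X$-move and a $Y$-move.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $V_0$ be the space of signed measures on $\W$ with both marginals zero. For $a$ with full support, let $\ell_a$ be the restriction to $V_0$ of the linear part of $F$ on $\{p_X=a\}$. Define $\ell^b$ likewise for $b$ with full support. Both are the derivative of $F$ along $V_0$ at $a\otimes b$. Hence all the $\ell_a$ and $\ell^b$ equal a single linear map $\ell$. Also, $F(a\otimes b)$ is affine in each of $a$ and $b$, so it equals $\int F(\delta_w)\,d(a\otimes b)(w)$. The function
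\[
F_0(p)=F(p)-\ell(p-p^\times)-\int F(\delta_w)\,dp^\times(w)
\]
is affine on the same sets as $F$, and it vanishes whenever $p_X$ or $p_Y$ has full support. For arbitrary $p$, let $u$ be uniform on $\Y$ and put $p_t=(1-t)p+t\,p_X\otimes u$. Then $F_0(p_t)$ is affine in $t\in[0,1]$ and vanishes for $t>0$. So $F_0(p)=0$, and $F$ has the stated form.

(b) It suffices to show that every linear functional on the finitely supported signed measures that annihilates all $X$-moves and $Y$-moves also annihilates $\xi$. Such a functional is integration against some function $F(z,p)$. If $p$ and $p'$ share a marginal, then $\delta_{(z,tp+(1-t)p')}-t\delta_{(z,p)}-(1-t)\delta_{(z,p')}$ is a move. So (a) applies to each $F(z,\cdot)$. Therefore $\int F\,d\xi$ is a linear function of $M_1(\xi)$ and $v(\xi)$, and is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i) or (ii). Then $D$ is estimable on all simple $X$-models and $Y$-models, since these lie in the set described in (ii). So Lemma~\ref{lem:move} applies to both kinds of move. We show that for $\Lambda,\Lambda'\in\LL$,
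\begin{equation}\label{eq:fibre}
M_1(\Lambda)=M_1(\Lambda')\ \text{ and }\ v(\Lambda)=v(\Lambda')\quad\Longrightarrow\quad\Db(\Lambda)=\Db(\Lambda').
\end{equation}

Suppose first that $\Lambda$ and $\Lambda'$ are finitely supported, and that so is every $p$ they charge. Lemma~\ref{lem:alg}(b), applied to finite subsets of $\X$ and $\Y$, gives $\Lambda'-\Lambda=\xi+\xi'$ with $\xi$ an $X$-move and $\xi'$ a $Y$-move. If $\xi=0$, we are done by Lemma~\ref{lem:move}. Otherwise $\Lambda+\xi$ may fail to be nonnegative, so we add a small reserve of mass and proceed in short steps. Let $\|\xi\|$ be the total mass of $|\xi|$. For $\varepsilon\in(0,1)$ put
\[
\Lambda_t=(1-\varepsilon)\big(\Lambda+t(\Lambda'-\Lambda)\big)+\varepsilon|\xi|/\|\xi\|,
\]
and take an integer $K\ge\|\xi\|/\varepsilon$. For $0\le j<K$, the measure $\Lambda_{j/K}+(1-\varepsilon)\xi/K$ belongs to $\LL$. It differs from $\Lambda_{j/K}$ by an $X$-move and from $\Lambda_{(j+1)/K}$ by a $Y$-move. Hence $\Db(\Lambda_0)=\Db(\Lambda_1)$, and letting $\varepsilon\to0$ gives \eqref{eq:fibre}.

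For general $\Lambda$ and $\Lambda'$, choose Borel maps $s_\X,s_\Y,s_\Z$ with finite ranges that move no point by more than $\varepsilon$. Push both measures forward by $(z,p)\mapsto(s_\Z z,(s_\X\times s_\Y)_\#p)$. This preserves the hypothesis of \eqref{eq:fibre}, because the push-forward by a product map commutes with $p\mapsto p^\times$. The new measures live on a finite union of finite-dimensional simplices, where $M_1$ and $v$ are integrals of finitely many continuous functions. Partition this set into finitely many Borel pieces of diameter at most $\varepsilon$. By Carath\'eodory's theorem, the restriction of either measure to a piece can be replaced by a finitely supported measure on the closure of the piece with the same mass and the same integrals. The previous paragraph applies to the two resulting measures. They converge to $\Lambda$ and $\Lambda'$ as $\varepsilon\to0$, which proves \eqref{eq:fibre}.

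The map $\Lambda\mapsto(\mu(M_1(\Lambda)),\mu(v(\Lambda)))$ is continuous from the compact space $\LL$ onto a compact set $\mathcal C\subset\Hk\times\Hk$, and is therefore a quotient map. Since $\mu$ is injective, \eqref{eq:fibre} says that $\Db$ is constant on its fibres. So $\Db$ factors through a continuous function $\Psi$ on $\mathcal C$, which extends continuously to $\Hk\times\Hk$. This is (iii).

Conversely, assume (iii). Let $\omega_0$ be a concave modulus of continuity for $\Psi$ on $\mathcal C$. Replacing $\Psi$ by $\inf_{c\in\mathcal C}\{\Psi(c)+\omega_0(\|\cdot-c\|)\}$, which agrees with it on $\mathcal C$, we may assume that it has this modulus everywhere. We use the familiar product of residuals \citep{shah2020,zhang2024},
\begin{equation}\label{eq:vhat}
\hat v=\frac1n\sum_{i=1}^n\hat v_i,\qquad \hat v_i=(\delta_{X_i}-a_{Z_i})\otimes(\delta_{Y_i}-b_{Z_i})\otimes\delta_{Z_i}.
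\end{equation}
Conditioning on $Z_i$ gives
\[
\E\hat v_i=v_P+\int(a_z-P_{X|Z=z})\otimes(b_z-P_{Y|Z=z})\otimes\delta_z\,dP_Z(z).
\]
Let $P_n$ be the empirical law and put $\hat D_n=\Psi(\mu(P_n),\mu(\hat v))$. Both arguments are averages of bounded i.i.d.\ elements of $\Hk$, so their mean distances from their expectations are $O(n^{-1/2})$. Jensen's inequality now gives \eqref{eq:dr} with $\omega(s)=\omega_0(Cs)$, where $C$ depends only on the kernels. Taking $a$ or $b$ to be the known marginal gives (i).

For (ii), partition $\Z$ into $J(\varepsilon)$ Borel cells of diameter at most $\varepsilon$. Let $a_z$ and $b_z$ be the empirical laws of $X$ and $Y$ in the cell of $z$, computed from half of the sample and arbitrary on empty cells. Apply \eqref{eq:dr} to the other half. Suppose that one of the two embeddings is $L$-Lipschitz. On a cell of mass $\pi$, the mean error of its estimate is at most $L\varepsilon+C'(n\pi)^{-1/2}$. Its mean integrated error is thus at most $L\varepsilon+C'\sqrt{J(\varepsilon)/n}$. The other factor in \eqref{eq:dr} is bounded. Choose $\varepsilon_n\to0$ with $J(\varepsilon_n)/n\to0$. By concavity of $\omega$, (ii) holds with $r_n=\omega(\varepsilon_n+\sqrt{J(\varepsilon_n)/n})$.
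\end{proof}

The first part of the next result says that no doubly estimable dependence measure can stay bounded away from zero while HS\"{C}IC tends to zero. The second says that for $m$-point functionals any rate implies the parametric rate.

\begin{corollary}\label{cor:poly}
Let $D$ be regular and doubly estimable.
\begin{itemize}
\item[(a)] If $D$ is a dependence measure, then $D(P)\le\omega_0(\|\Sig\|_{HS})$ for all $P$, for some modulus of continuity $\omega_0$.
\item[(b)] If $D$ is an $m$-point functional, then it is a finite sum of terms $\int g\,d(P^{\otimes i}\otimes v_P^{\otimes j})$ with $g$ continuous. It has an estimator that is unbiased, with variance $O(1/n)$, whenever $a=P_{X|Z}$ or $b=P_{Y|Z}$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) With $\Psi$ and $\omega_0$ as constructed above, $\Psi(\mu(P),0)=\Db(\Lambda_P^\circ)=0$.

(b) Formula \eqref{eq:mpoint} defines $\Db$ on signed measures. Let $\xi\ne0$ be a signed measure with $M_1(\xi)=0$ and $v(\xi)=0$. By \eqref{eq:fibre}, the polynomial
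\[
(s,t)\mapsto\Db\big((1-s)\Lambda_P+s|\xi|/\|\xi\|+t\xi\big)
\]
does not depend on $t$ on the open set $\{0<s<1,\ |t|<s/\|\xi\|\}$. Hence it does not depend on $t$ at all, and $\Db(\Lambda_P+\xi)=D(P)$.

Fix $w_0=(x_0,y_0)$. For $w=(x,y)$ and $u=(w,z)$, put
\[
\Gamma_u=4\delta_{(z,(\delta_w+\delta_{w_0})/2)}-2\delta_{(z,\delta_w)}-2\delta_{(z,\delta_{w_0})}.
\]
Then $M_1(\Gamma_u)=0$, and $v(\Gamma_u)=(\delta_x-\delta_{x_0})\otimes(\delta_y-\delta_{y_0})\otimes\delta_z$ by \eqref{eq:two}. The $(X,Z)$ and $(Y,Z)$ marginals of $v_P$ are zero, so $\int v(\Gamma_u)\,dv_P(u)=v_P$. Thus $\Lambda'=\Lambda_P^\circ+\int\Gamma_u\,dv_P(u)$ has the same $M_1$ and $v$ as $\Lambda_P$, and $D(P)=\Db(\Lambda')$. Expanding \eqref{eq:mpoint} at $\Lambda'$ gives the stated form. Replace each factor $P$ by the point mass at an observation and each factor $v_P$ by some $\hat v_i$ from \eqref{eq:vhat}, using distinct indices. This gives an unbiased $U$-statistic with a bounded kernel.
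\end{proof}

\begin{remark}
Regularity is automatic for functionals estimated uniformly by continuous statistics. Suppose $\sup_{P\in\PP}\E|\hat D_n-D(P)|\to0$, where $\hat D_n$ is a continuous function of $(X_i,Y_i,Z_i,P_{X|Z=Z_i})_{i\le n}$. Then $P\mapsto\E\hat D_n$ is regular, and so is its uniform limit $D$.
\end{remark}

\section{Four-Point Measures}\label{sec:four}
Theorem~\ref{thm:main} leaves the function $\Psi$ free. We now show that with the smallest possible number of observations it must be a squared norm. Section~\ref{sec:non} shows that nonnegativity alone does not imply this, and Section~\ref{sec:class} gives the classification.

\subsection{Measures without a kernel representation}\label{sec:non}
Part (a) below is an elementary and familiar degree count. Part (b) is in the spirit of the sign covariance of \citet{bergsma2014}, a four-point measure whose nonnegativity is far from evident \citep[see][]{grunewald2026}.

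\begin{proposition}\label{prop:non}
(a) No three-point dependence measure characterizes conditional independence.

(b) If $\Y$ has at least three points, there is a four-point dependence measure $D$ that characterizes conditional independence and for which $p\mapsto D(p\otimes\lambda)$ is not the squared norm of any polynomial map into a Hilbert space. In particular, $D$ is not a finite sum of measures of the two forms in \eqref{eq:twomeasures}.
\end{proposition}
\begin{proof}
(a) Take $a_0\ne a_1$ with the same two-point support in $\X$, and $b_0\ne b_1$ likewise in $\Y$. Then $p_t=(1-t)a_0\otimes b_0+t\,a_1\otimes b_1$ is a probability for $t$ in an open interval containing $[0,1]$, and $p_t-p_t^\times=t(1-t)(a_1-a_0)\otimes(b_1-b_0)$. The nonnegative polynomial $t\mapsto D(p_t\otimes\lambda)$ has degree at most three and double zeros at $0$ and $1$. So it vanishes identically.

(b) Choose distinct points $x_1,x_2$ and $y_1,y_2,y_3$, and continuous partitions of unity $(f_1,f_2)$ on $\X$ and $(g_1,g_2,g_3)$ on $\Y$ with $f_i(x_i)=g_j(y_j)=1$. Let $r_i=(\int f_ig_j\,dp)_{j\le3}\in\R^3$, let $m=r_1\times r_2$ be the cross product, and put
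\[
d(p)=m_1^2+m_2^2+m_3^2-\tfrac25(m_1+m_2+m_3)^2 .
\]
This quartic vanishes on product laws. For $p\in\PP(\W)$, the vector $m$ is orthogonal to the probability vector $r_1+r_2$. So it has at most two positive and at most two negative entries. Hence $(m_1+m_2+m_3)^2\le2\|m\|^2$ and $d(p)\ge0$.

On the other hand, the signed measure on the six points $(x_i,y_j)$ with $r_1=(1,-1,0)$ and $r_2=(0,1,-1)$ has $m=(1,1,1)$ and $d=-3/5$. Perturbing and rescaling it gives a signed measure $p^*$ on these points with total mass one and $d(p^*)<0$. Let $d_\varepsilon(p)=d(p)+\varepsilon\|\mu_{k_\X k_\Y}(p-p^\times)\|^2$, with $\varepsilon>0$ so small that $d_\varepsilon(p^*)<0$. Then $D(P)=\int d_\varepsilon(p_z)\,dP_Z(z)$ characterizes conditional independence. If the squared norm of a polynomial map agreed with $d_\varepsilon$ on the probabilities on the six points, it would also agree with it at $p^*$, which is impossible.
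\end{proof}

\subsection{Classification of the estimable measures}\label{sec:class}
On $\W^2\times\Z$, let $S$ be the map that exchanges the two $\Y$-coordinates, and let it act on measures by push-forward. A \emph{two-pair} functional is one that can be written as a single term of type $(2,2)$.

\begin{theorem}\label{thm:four}
In the setting of Section~\ref{sec:not}, let $D$ be a four-point dependence measure.
\begin{itemize}
\item[(a)] $D$ is a two-pair functional if and only if there is a continuous pd kernel $\kappa$ on $\W^2\times\Z$ such that
\begin{equation}\label{eq:pair}
D(P)=\big\|\mu_\kappa\big(M_2(\Lambda_P)\big)-\mu_\kappa\big(SM_2(\Lambda_P)\big)\big\|^2 .
\end{equation}
\item[(b)] If $D$ is $XY$-estimable, then it has the form \eqref{eq:pair}, and it can be estimated at rate $n^{-1/2}$ uniformly on every $XY$-model.
\item[(c)] $D$ is doubly estimable if and only if there is a continuous pd kernel $k$ on $\X\times\Y\times\Z$ such that
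\begin{equation}\label{eq:mmd}
D(P)=\big\|\mu_k(P)-\mu_k(P_{X|Z}P_{Y|Z}P_Z)\big\|^2 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(a) Clearly \eqref{eq:pair} has type $(2,2)$. Conversely, suppose $\Db(\Lambda)=H(M_2(\Lambda),M_2(\Lambda))$, where $H$ is a symmetric bilinear form with a continuous kernel. Let $C$ exchange the two $\W$-coordinates, and for $t=(w,w',z)$ put
\[
e_t=\tfrac14(\delta_t+\delta_{Ct}-\delta_{St}-\delta_{SCt}).
\]
Then $e_{Ct}=e_t$ and $e_{St}=-e_t$. Let $\mathcal F$ be the convex set of finitely supported measures of the form $M_2(\Lambda)$ with $\Lambda\in\LL$. Each $m\in\mathcal F$ is $C$-invariant. Write it as $m^++m^-$, where $m^\pm=\frac12(m\pm Sm)$, so that $m^-=\int e_t\,dm(t)$. Taking $\Lambda$ to be the point mass at $(z,\frac12(\delta_w+\delta_{w'}))$ gives $m^-=e_t/2$. Since $e_{St}=-e_t$ and $\mathcal F$ is convex,
\begin{equation}\label{eq:span}
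\text{every element of the span of the $e_t$ is a positive multiple of $m^-$ for some $m\in\mathcal F$.}
\end{equation}

Let $\mathcal N$ be the span of the measures $m_0=(a\otimes b)^{\otimes2}\otimes\delta_z$, where $a$ and $b$ are finitely supported probabilities. By polarization in $a$ and in $b$, $\mathcal N$ contains every finitely supported measure that is symmetric in the two $\X$-coordinates and, separately, in the two $\Y$-coordinates. In particular $m^+\in\mathcal N$ for all $m\in\mathcal F$.

By \eqref{eq:null}, the quadratic form of $H$ vanishes on the convex hull of the measures $m_0$. So $H$ vanishes on $\mathcal N\times\mathcal N$. Nonnegativity at $(1-s)m_0+sm$ for small $s>0$ then gives $H(m_0,m^-)=H(m_0,m)\ge0$ for all $m\in\mathcal F$. By \eqref{eq:span}, this forces $H(m_0,e_t)=0$ for all $t$. Consequently $H(m,m)=H(m^-,m^-)$ on $\mathcal F$.

By \eqref{eq:span} and \eqref{eq:null}, the continuous kernel $\kappa(t,t')=\frac14H(e_t,e_{t'})$ is therefore pd. Put $\Phi(t)=2\kappa(\cdot,t)$, so that $\Phi\circ C=\Phi$ and $\Phi\circ S=-\Phi$. We have shown that
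\begin{equation}\label{eq:G}
\Db(\Lambda)=\Big\|\int G\,d\Lambda\Big\|^2,\qquad G(z,p)=\iint\Phi(w,w',z)\,dp(w)\,dp(w'),
\end{equation}
whenever $M_2(\Lambda)$ is finitely supported. By continuity this holds on $\LL$. As $\int\Phi\,dm=\mu_\kappa(m-Sm)$, this is \eqref{eq:pair}. Note that $G(z,q)=0$ for every product law $q$.

(b) We first show that $D$ is a two-pair functional. Let $R\in\PP$ and let $\zeta$ be a signed measure on $\Sp$ with $M_1(\zeta)=0$. When \eqref{eq:mpoint} is expanded at $\Lambda_R^\circ+\zeta$, the measure $\zeta$ enters only through factors with $r_j\ge2$. With four points, only type $(2,2)$ has two such factors. Since $\Db(\Lambda_R^\circ)=0$,
\begin{equation}\label{eq:expand}
\Db(\Lambda_R^\circ+\zeta)=B_R(\zeta)+H_0\big(M_2(\zeta),M_2(\zeta)\big),
\end{equation}
where $B_R$ is linear, and $H_0$ is a bilinear form with a continuous kernel that does not depend on $R$. Put
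\[
\zeta_{z,p}=\delta_{(z,p)}-\int\delta_{(z,\delta_w)}\,dp(w),\qquad F_R(z,p)=B_R(\zeta_{z,p}).
\]
The function $F_R(z,p)$ is jointly continuous in $(R,z,p)$. We claim that it is zero.

Let $p$ be finitely supported and let $q=p^\times$. The support of $q$ contains that of $p$. So $q=\theta p+(1-\theta)p'$ for some $\theta\in(0,1)$ and some probability $p'$, which has the same marginals as $p$. Let $R$ be finitely supported, with $R\ge c\,q\otimes\delta_z$ for some $c>0$. For small $s>0$, the measures $\Lambda_R^\circ+s\zeta_{z,r}$ with $r\in\{p,p',q\}$ lie in $\LL$. Letting $s\to0$ in \eqref{eq:expand} and using \eqref{eq:null} gives $F_R(z,p)\ge0$ and $F_R(z,p')\ge0$.

Next, $\Lambda_R^\circ+s(\theta\zeta_{z,p}+(1-\theta)\zeta_{z,p'})$ differs by an $XY$-move from $\Lambda_R^\circ+s\zeta_{z,q}$, which is carried by product laws. By Lemma~\ref{lem:move} and \eqref{eq:null}, $\Db$ vanishes at both. Letting $s\to0$ gives $\theta F_R(z,p)+(1-\theta)F_R(z,p')=0$, and hence $F_R(z,p)=0$. The triples $(R,z,p)$ considered are dense, so the claim follows.

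Now apply \eqref{eq:expand} with $R=P$ and $\zeta=\Lambda_P-\Lambda_P^\circ=\int\zeta_{z,p}\,d\Lambda_P$. The linear term is $\int F_P\,d\Lambda_P=0$. Moreover, $M_2(\zeta)$ is $M_2(\Lambda_P)$ minus its push-forward under $(w,w',z)\mapsto(w,w,z)$. So $D$ is a two-pair functional, and \eqref{eq:pair} and \eqref{eq:G} hold by (a).

Let $\xi\ne0$ be an $XY$-move. By Lemma~\ref{lem:move}, the function $s\mapsto\Db(|\xi|/\|\xi\|+s\xi)$ is constant near zero. By \eqref{eq:G}, its quadratic coefficient is $\|\int G\,d\xi\|^2$, so
\begin{equation}\label{eq:kill}
\int G\,d\xi=0 .
\end{equation}
Thus, for every $p$, the quadratic map $G(z,\cdot)$ is affine on the segment from $p^\times$ to $p$. It vanishes at $p^\times$, so its first order expansion there gives
\[
G(z,p)=2\iint\Phi(w,w',z)\,dp(w)\,dp^\times(w').
\]
On an $XY$-model the laws $p_z^\times$ are known. Hence $\frac2n\sum_i\int\Phi((X_i,Y_i),w',Z_i)\,dp_{Z_i}^\times(w')$ is an observable average of bounded i.i.d.\ terms with mean $\int G\,d\Lambda_P$. Its squared norm estimates $D(P)$ uniformly at rate $n^{-1/2}$.

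(c) If \eqref{eq:mmd} holds, then $\|\mu_k(\hat v)\|^2$, with $\hat v$ from \eqref{eq:vhat}, converges at rate $n^{-1/2}$ when either marginal is known.

Conversely, let $D$ be doubly estimable. Every $XY$-model lies in an $X$-model, so (b) applies. The argument for \eqref{eq:kill} now works for all $X$-moves and $Y$-moves. Fix $(x_0,y_0)\in\W$, and restrict $p$ to a product of finite sets containing this point. By Lemma~\ref{lem:alg}(a), each coordinate of $G(z,\cdot)$ has the form $\int A\,dp+\int B\,dp^\times$. It vanishes at point masses, so $B=-A$. Hence $G(z,p)=\ell(p-p^\times)$ for a linear map $\ell$. Define the continuous map
\[
\varphi(x,y,z)=4\,G\big(z,\tfrac12(\delta_{(x,y)}+\delta_{(x_0,y_0)})\big).
\]
By \eqref{eq:two}, on the finite sets it equals $\ell((\delta_x-\delta_{x_0})\otimes(\delta_y-\delta_{y_0}))$. Since $p-p^\times$ has zero marginals,
\[
G(z,p)=\int\varphi(x,y,z)\,d(p-p^\times)(x,y).
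\]
This holds for all finitely supported $p$, and by continuity for all $p$. So $D(P)=\|\int\varphi\,dv_P\|^2$, which is \eqref{eq:mmd} with $k(u,u')=\langle\varphi(u),\varphi(u')\rangle$.
\end{proof}

\section{Relation to Distance Covariance}\label{sec:dist}
With $\rho(u,u')=\frac12(k(u,u)+k(u',u'))-k(u,u')$, the measure \eqref{eq:mmd} is the energy distance $-\iint\rho\,dv_P\,dv_P$. So the correspondence of \citet{sejdinovic2013} between kernels and distances of negative type covers every doubly estimable four-point measure. For Euclidean data, symmetry determines the distances on $\X$ and $\Y$.

In the next result $\X=\R^{d_1}$ and $\Y=\R^{d_2}$, all laws have compact support, and the functions $h$ in \eqref{eq:mpoint} are continuous on the whole space. Double estimability is required whenever $X$ and $Y$ are restricted to closed balls.

\begin{corollary}\label{cor:euclid}
The following are equivalent for a four-point dependence measure $D$.
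\begin{itemize}
\item[(i)] $D$ is doubly estimable, is unchanged by isometries applied to $X$ or to $Y$, and is multiplied by $st$ when $(X,Y)$ is replaced by $(sX,tY)$ with $s,t>0$.
\item[(ii)] There is a continuous pd kernel $k_\Z$ such that, with $v_z=p_z-p_z^\times$,
\[
D(P)=\iint k_\Z(z,z')\Big[\iint\|x-x'\|\,\|y-y'\|\,dv_z(x,y)\,dv_{z'}(x',y')\Big]dP_Z(z)\,dP_Z(z').
\]
\end{itemize}
Such a measure characterizes conditional independence if and only if $k_\Z$ is universal.
\end{corollary}
\begin{proof}
The formula in (ii) is \eqref{eq:mmd} for the product of $k_\Z$ with the kernels $\|x\|+\|x'\|-\|x-x'\|$ and $\|y\|+\|y'\|-\|y-y'\|$, because each $v_z$ has zero marginals. So (ii) implies (i).

Assume (i). On each product of balls, Theorem~\ref{thm:four}(c) gives $\Db(\Lambda)=K(v(\Lambda),v(\Lambda))$, where $K$ is the bilinear form of a continuous pd kernel. Let $U_\X$ and $U_\Y$ be the spaces of finitely supported signed measures of mass zero on $\X$ and $\Y$. Let $V$ be the span of the measures $\alpha\otimes\beta\otimes\delta_z$ with $\alpha\in U_\X$ and $\beta\in U_\Y$. By \eqref{eq:two} and convexity, every element of $V$ is a positive multiple of some $v(\Lambda)$. By polarization, $K$ is therefore determined on $V$ by $D$. So it does not depend on the balls, and it inherits the invariance and scaling in (i).

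Fix $\beta,\beta',z,z'$ and consider the bilinear form $T(\alpha,\alpha')=K(\alpha\otimes\beta\otimes\delta_z,\alpha'\otimes\beta'\otimes\delta_{z'})$ on $U_\X$. It is invariant under isometries and homogeneous of degree one under dilations. We check that it is symmetric.

Suppose $d_1=1$. For $\varepsilon>0$ let $\alpha_j=\delta_{(j+1)\varepsilon}-\delta_{j\varepsilon}$. A reflection sends $(\alpha_i,\alpha_j)$ to $(-\alpha_j,-\alpha_i)$. So $T$ is symmetric on measures carried by $\varepsilon\mathbb Z$, and by continuity on all of $U_\X$.

Suppose $d_1\ge2$. Let $T^-$ be the antisymmetric part of $T$ and put $A(x_0,x_1,x_2)=T^-(\delta_{x_1}-\delta_{x_0},\delta_{x_2}-\delta_{x_0})$. If $x_0$ is equidistant from $x_1$ and $x_2$, a reflection fixes $x_0$ and exchanges the other two points, so $A(x_0,x_1,x_2)=0$. Bilinearity gives, for every point $o$,
\[
A(x_0,x_1,x_2)=A(o,x_0,x_1)+A(o,x_1,x_2)+A(o,x_2,x_0).
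\]
Taking $o$ to be the circumcentre shows that $A=0$ on nondegenerate triangles, and by continuity everywhere. Hence $T^-=0$.

Invariance and homogeneity give $T(\delta_x-\delta_{x'},\delta_x-\delta_{x'})=2c\|x-x'\|$ for a constant $c$. Since $T$ is symmetric, it follows that $T=c\,\mathcal E_\X$, where $\mathcal E_\X(\alpha,\alpha')=-\iint\|x-x'\|\,d\alpha(x)\,d\alpha'(x')$. The same argument applies to $c$ as a bilinear form in $(\beta,\beta')$. Thus
\[
K(\alpha\otimes\beta\otimes\delta_z,\alpha'\otimes\beta'\otimes\delta_{z'})=\mathcal E_\X(\alpha,\alpha')\,\mathcal E_\Y(\beta,\beta')\,k_\Z(z,z')
\]
for some function $k_\Z$. Taking $\alpha=\alpha'$ and $\beta=\beta'$ to be fixed nonzero differences of point masses shows that $k_\Z$ is continuous and pd. This identifies $\Db(\Lambda)$ whenever $v(\Lambda)\in V$, and (ii) follows by continuity.

Finally, suppose $k_\Z$ is universal and $D(P)=0$. Embed $v_z$ using the two distance-induced kernels. Each coordinate of this embedding, multiplied by $P_Z$, is a signed measure annihilated by $\mu_{k_\Z}$, and so is zero. Hence the distance covariance of $p_z$ is zero almost everywhere, and $X\indep Y|Z$ \citep{szekely2007}. If instead $\mu_{k_\Z}(m)=0$ for some $m\ne0$, take $P_Z=|m|/\|m\|$ and $p_z=p^\pm$ according to the sign of $m$, with $p^\pm$ as in Corollary~\ref{cor:label}. This law is conditionally dependent and has $D(P)=0$.
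\end{proof}

\section{Discussion}
\citet{sheng2019} found that conditioning breaks the equivalence between distance and kernel measures, and that the kernel measure is the easier one to estimate. On compact spaces, and among regular functionals, we have shown that ease of estimation is a defining property. Whatever can be estimated at some rate from knowledge of either conditional marginal is a function of the mean embedding and the conditional cross-covariance operator. A four-point dependence measure of this kind is a squared maximum mean discrepancy. In this class, the search for a better measure is a search for a better kernel.

These results concern the estimation of a measure's value. They do not prevent conditional distance covariance from serving as a test statistic, nor from being estimated when the joint law $P_{XY|Z=z}$ varies smoothly in $z$. They also do not cover unbounded data, or functionals that are not regular, such as conditional mutual information for continuous $X$ and $Y$.

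\end{document}
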